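# Sharp Limits of Linear Invariance for Infinite-dimensional Mahalanobis Distances, with Applications to Kernelized Novelty Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance norm of Zozoulenko, Cass and Gonon is invariant under all invertible bounded operators, but is almost surely infinite on infinite-dimensional Gaussian data. Its Tikhonov regularization is finite, but loses this invariance. We determine exactly how much invariance any finite anomaly score can retain. For every Gaussian measure of infinite rank on a Hilbert space, the best worst-case correlation between a score before and after a linear transformation of condition number at most $\kappa$ equals $2\kappa^{\tau/2}/(1+\kappa^{\tau})$, where $\tau\in[0,1]$ is a decay index of the covariance eigenvalues. We also find the optimal probability that an alarm survives the transformation, at every false alarm level. The bounds cover all measurable scores, with any amount of training data, and are matched by weighted Mahalanobis distances. For polynomially decaying spectra, the Tikhonov-regularized distance decorrelates at least as fast as the square of the optimal rate, for every choice of its parameter. Finally, we obtain a sharp bound for detectors computed from a Gram matrix of fixed size.

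## 1 Introduction

A principal reason for using the Mahalanobis distance in $\mathbb R^d$ is that its verdicts do not depend on the coordinates in which the data were recorded. Consider now a centred Gaussian measure $\mu$ on a Hilbert space $V$, whose covariance operator has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with eigenvectors $e_i$. Write $\xi_i(x)=\langle x,e_i\rangle/\sqrt{\lambda_i}$. Zozoulenko et al. (2024) study the variance norm and its Tikhonov regularization, given on the support of $\mu$ by

$$
\|x\|^2_{\mu\text{-cov}}=\sum_i\xi_i(x)^2,\qquad
\|x\|^2_{\mu,\alpha}=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\alpha}\Big)^2\xi_i(x)^2. \tag{1}
$$

They prove that the first is unchanged when an invertible bounded operator is applied to both $x$ and $\mu$. It is, however, infinite $\mu$-almost surely, and their algorithms and consistency results concern the second. In this article we ask how much of their invariance theorem can be recovered by a score which is finite on the data.

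### 1.1 Previous Work on Invariance and Degeneracy

Finite versions of the functional Mahalanobis distance were obtained by spectral truncation (Galeano et al., 2015) and by Tikhonov regularization (Berrendero et al., 2020). The latter authors proved invariance under isometries. The theory of data depth has followed a similar course. Affine invariant depths degenerate in infinite dimensions (Dutta et al., 2011; Chakraborty and Chaudhuri, 2014), while the regularized projection depth of Bočinec et al. (2025) is non-degenerate and orthogonally invariant. For samples smaller than the dimension, Tyler (2010) showed that affine invariant statistics are trivial.

The closest quantitative result we know is due to Sao (2026, Theorem 9.1). It implies that for a standard Gaussian vector $Z$ in $\mathbb R^d$ and an invertible matrix $A$ of condition number $\kappa$, the correlation of $\|Z\|^2$ and $\|AZ\|^2$ is at least $2\kappa/(1+\kappa^2)$.

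### 1.2 Limitations of the Existing Results

These results concern either exact invariance or one particular score. Exact invariance is easily excluded. Finite permutations of the $\xi_i$ are induced by invertible bounded operators preserving $\mu$, so an invariant score is constant by the Hewitt–Savage law. This leaves open whether some score is *nearly* invariant under well-conditioned operators. One might expect this of $\|\cdot\|_{\mu,\alpha}$ for small $\alpha$, since it then approximates the variance norm. We show that near invariance is possible for some spectra, and impossible for every score for others.

### 1.3 Overview of the Results and Contributions

For $b\ge1$ let

$$
\varrho(b)=\frac{2\sqrt b}{1+b}.
$$

We attach to $\mu$ an index $\tau\in[0,1]$, equal to $1/a$ when $\lambda_n\asymp n^{-a}$. Our main result, Theorem 14, concerns the worst case over all pairs of linear coordinate systems that differ by condition number at most $\kappa$. The best achievable correlation is exactly $\varrho(\kappa^\tau)$. The best achievable probability that a detector of level $\delta$ raises an alarm in both systems equals the probability that two normal variables with this correlation both exceed their upper $\delta$-quantile.

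For example, let $\mu$ be Wiener measure on $L^2[0,1]$ and let $\kappa=9$. Any rule that declares half of the paths outlying reverses, in the worst case, at least one verdict in six. The constant $1/6$ is optimal.

The matching scores replace the exponent $2$ in (1) by an exponent slightly larger than $\tau/2$. The exponent $1/2$ gives a single rule which is minimax over all Gaussian measures.

We give two applications.

* **A fixed measure.** If $\lambda_n\asymp n^{-a}$, the optimal correlation at $\mu$ itself has order $\kappa^{-1/(2a)}$. That of $\|\cdot\|^2_{\mu,\alpha}$ is $O(\kappa^{-1/a})$, uniformly in $\alpha$ (Theorem 16).
* **Gram matrices.** For detectors computed from the Gram matrix of a corpus of fixed size, $\varrho(\kappa^\tau)$ is replaced by $\varrho(\kappa^2)$. As the stable rank grows, this bound is attained by the ordinary distance to the sample mean (Theorem 17).

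Our tools are classical. The use of Hoeffding decompositions to bound correlations of symmetric functions follows Dembo et al. (2001) and Yu (2008), and angle bounds related to Lemma 3 appear in Peyre (2010). We also use Borell's (1985) inequality and Cassels' inequality (Watson, 1955). Fractional powers of the Tikhonov filter were studied for inverse problems by Klann and Ramlau (2008).

### 1.4 Organization of the Paper

Section 2 defines approximate invariance and collects four lemmas. Section 3 proves the impossibility bounds, and Section 4 constructs scores which match them. Section 5 applies these ideas to regularized and kernelized Mahalanobis distances.

## 2 Foundations of Approximate Invariance

Throughout, $V$ is a real separable Hilbert space and $\mu$ is a centred Gaussian measure whose covariance operator $\mathcal K$ has infinite rank. We do not assume that $\mathcal K$ is injective. Operators specified on the vectors $e_i$ act as the identity on $\ker\mathcal K$.

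### 2.1 Scores, Detectors and the Decay Index

For an invertible bounded operator $A$, let $\operatorname{cond}A=\|A\|_{op}\|A^{-1}\|_{op}$ and $A\mu=\mu\circ A^{-1}$. The orbit $\mathcal O(\mu)$ is the set of all such measures $A\mu$. It describes the same data in every linear coordinate system. We fix an ordered eigenbasis for each member of the orbit.

Fix a corpus size $N\ge0$. We write $\mathbf X=(X_0,\dots,X_N)$ for a test point together with a corpus, and $A\mathbf X=(AX_0,\dots,AX_N)$.

**Definition 1.** A *score* is a family $s=(s_\nu)_{\nu\in\mathcal O(\mu)}$ of Borel functions $V^{N+1}\to\mathbb R$ such that $s_\nu$ has finite, non-zero variance under $\nu^{\otimes(N+1)}$. A *detector of level* $\delta\in(0,1)$ is a family $D$ of Borel functions $D_\nu:V^{N+1}\to\{0,1\}$ with mean at most $\delta$ under $\nu^{\otimes(N+1)}$. For $\kappa\ge1$ set

$$
\begin{aligned}
\operatorname{Cor}_\kappa(s)&=\inf\ \operatorname{Corr}\big(s_\nu(\mathbf X),\,s_{A\nu}(A\mathbf X)\big),\\
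\operatorname{Agr}_\kappa(D)&=\inf\ P\big(D_\nu(\mathbf X)=D_{A\nu}(A\mathbf X)=1\big).
\end{aligned}
$$

The infima run over $\nu\in\mathcal O(\mu)$ and $\operatorname{cond}A\le\kappa$, with $\mathbf X\sim\nu^{\otimes(N+1)}$.

A score may thus use both the corpus and the true law, and it is refitted after the transformation. Detectors may be obtained by thresholding depths, nearest-neighbour distances or kernel methods, with no moment conditions. If the level is exactly $\delta$, the worst-case probability of a changed verdict is $2(\delta-\operatorname{Agr}_\kappa(D))$.

**Definition 2.** The *decay index* of $\mu$ is

$$
\tau=\sup\Big\{t\ge0:\ \inf_{m\le n}\frac{n\lambda_n^t}{m\lambda_m^t}>0\Big\}.
$$

This is the reciprocal of the upper Matuszewska index of $1/\lambda_n$. The admissible $t$ form an interval containing $0$, and $\tau\le1$ because $n\lambda_n\to0$. We have $\tau=1/a$ if $\lambda_n\asymp n^{-a}$, and $\tau=0$ if the decay is faster than every power. The sequence $\lambda_n=1/(n\log^2(n+1))$ has $\tau=1$.

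### 2.2 Two Inequalities with the Same Constant

The function $\varrho$ is continuous and decreasing on $[1,\infty)$. It arises once as an upper bound and once as a lower bound, which is why our results are exact.

**Lemma 3.** *Let $\Pi$ be an orthogonal projection in a Hilbert space and let $b\ge1$. If*

$$
\|\Pi F\|^2\le\frac{\|F\|^2}{1+b},\qquad \|(I-\Pi)F'\|^2\le\frac{\|F'\|^2}{1+b},
$$

*then $|\langle F,F'\rangle|\le\varrho(b)\|F\|\|F'\|$.*

*Proof.* Take unit vectors, and write $\|\Pi F\|=\sin\varphi$ and $\|(I-\Pi)F'\|=\sin\varphi'$. Both angles lie between $0$ and $\varphi_0=\arcsin\big((1+b)^{-1/2}\big)\le\pi/4$. Hence

$$
|\langle F,F'\rangle|\le\sin\varphi\cos\varphi'+\cos\varphi\sin\varphi'\le\sin2\varphi_0=\varrho(b).\qquad∎
$$

The next lemma is Cassels' inequality in trace form. For a non-zero Hilbert–Schmidt operator we write $\widehat W=W/\|W\|_{HS}$. Inner products of operators are Hilbert–Schmidt inner products.

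**Lemma 4.** *Let $W,W'$ be non-zero positive Hilbert–Schmidt operators with $cW\le W'\le cbW$ for some $c>0$. Then $\langle\widehat W,\widehat W'\rangle\ge\varrho(b)$.*

*Proof.* We may take $c=1$. Positive operators have non-negative inner product, so $\langle W'-W,\,bW-W'\rangle\ge0$. This gives

$$
(1+b)\langle W,W'\rangle\ge\|W'\|_{HS}^2+b\|W\|_{HS}^2\ge2\sqrt b\,\|W\|_{HS}\|W'\|_{HS}.\qquad∎
$$

### 2.3 Gaussian Tools

Let $J_\rho(u,v)=P\big(G\le\Phi^{-1}(u),\,G'\le\Phi^{-1}(v)\big)$, where $G,G'$ are jointly standard normal with correlation $\rho$. This function is continuous and non-decreasing in all three arguments, and is $1$-Lipschitz in each of $u$ and $v$.

Borell's inequality states the following. If $Y,Y'$ are jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $\rho I$, where $0<\rho<1$, then

$$
\mathrm E[f(Y)g(Y')]\le J_\rho\big(\mathrm Ef(Y),\mathrm Eg(Y')\big) \tag{2}
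$$

for all Borel $f,g$ with values in $[0,1]$. See Mossel and Neeman (2015, Theorem 1.2), together with the bound $uv\le J_\rho(u,v)$. We need a routine extension.

**Lemma 5.** *Let $Y,Y'$ be jointly Gaussian, each a finite or infinite sequence of independent standard normal variables. Suppose every non-zero finite linear combination of $Y$ has correlation at most $\rho\in(0,1)$ with every such combination of $Y'$. Then (2) holds.*

*Proof.* By martingale convergence we may assume that both sequences are finite. The matrix $R=\rho^{-1}\mathrm E[Y'Y^T]$ is a contraction. With independent standard Gaussian vectors $G_1,G_2$, put $Y''=RY+(I-RR^T)^{1/2}G_1$. Then $Y''$ is standard, and $(Y,Y')$ has the law of $(Y,\ \rho Y''+\sqrt{1-\rho^2}\,G_2)$. Apply (2) to $\mathrm E[f(Y)\mid Y'']$ and $g$. ∎

Let $p=N+1$, and let $H$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent centred Gaussians, with variance $2$ on the diagonal and $1$ above it. After rescaling the diagonal, we regard $H$ as a standard Gaussian vector. The normal approximation of Wishart matrices is well known (see Bubeck et al., 2016). We include a proof of the rate we need.

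**Lemma 6.** *Let $M=\sum_{i\le n}Z_iZ_i^T$, with independent $Z_i\sim\mathcal N(0,I_p)$. For fixed $p$, the relative entropy of $M$ with respect to $nI+\sqrt n\,H$ is $O(1/n)$.*

*Proof.* The two matrices have the same mean and covariance, so the relative entropy is the difference of their differential entropies. The Gaussian entropy is $\frac{p(p+1)}4\log(2\pi en)+\frac p2\log2$. With $x_i=(n-i)/2$ and $\psi=\Gamma'/\Gamma$, the Wishart entropy is

$$
\frac{p(p+1)}2\log2+\frac{p(p-1)}4\log\pi+\sum_{i=0}^{p-1}\Big[\log\Gamma(x_i)-\frac{n-p-1}2\psi(x_i)+\frac n2\Big].
$$

By Stirling's expansions, the bracket equals $\frac{p-i}2\log\frac n2+\frac{i+1}2+\frac12\log2\pi+O(1/n)$. Summing shows that the two entropies agree up to $O(1/n)$. ∎

## 3 Obstructions to Invariance

We construct two nearby measures in $\mathcal O(\mu)$ whose eigenspaces interlace. The symmetries of the first force a score to depend mainly on the even blocks of coordinates. Those of the second force it to depend mainly on the odd blocks.

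### 3.1 Interlacing Eigenspaces

**Lemma 7.** *Let $\kappa>1$, $1<b<\kappa^\tau$ and $L\ge1$. There is a partition of $\mathbb N$ into consecutive intervals $E_1,E_2,\dots$ whose sizes satisfy $d_1\ge L$ and $d_{j+1}\ge bd_j$, and a constant $C$ such that $C^{-1}\le\kappa^j\lambda_i\le C$ for all $j$ and all $i\in E_j$.*

*Proof.* Choose $t<\tau$ with $\beta:=\kappa^t>b$, and let $k_j=\#\{i:\lambda_i\ge\lambda_1\kappa^{-j}\}\ge1$. Definition 2, applied with $m=k_l$ and $n=k_j+1$, gives a constant $c>0$ such that

$$
2k_j\ge k_j+1\ge c\,\beta^{j-l}k_l\qquad(l\le j). \tag{3}
$$

Put $v_j=\max_{1\le l\le j}\beta^{j-l}k_l$. Then $k_j\le v_j\le2k_j/c$ and $v_{j+1}\ge\beta v_j$. Enlarge $L$ so that $\beta L/(L+1)\ge b$, and set $d_j=\lceil Lv_j\rceil$. These sizes have the required growth.

The partial sums $n_j=d_1+\dots+d_j$ satisfy $k_j\le n_j\le C'k_j$, by summing a geometric series. By (3) there is an $r$, independent of $j$, with $n_j\le k_{j+r}$. Therefore $\lambda_1\kappa^{-j-r}\le\lambda_i\le\lambda_1\kappa^{-j+1}$ for $i\in E_j$. ∎

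### 3.2 Bounds for Arbitrary Scores and Detectors

We recall the Hoeffding decomposition. For an i.i.d. sequence $(Z_i)$, the centred square integrable functions of the sequence form an orthogonal sum $\bigoplus_T\mathcal H_T$ over finite non-empty sets $T\subset\mathbb N$. A permutation $\sigma$ of the indices maps $\mathcal H_T$ isometrically onto $\mathcal H_{\sigma T}$. We write $F_T$ for the components of $F$.

**Proposition 8.** *Every score $s$ and every detector $D$ of level $\delta$ satisfy*

$$
\operatorname{Cor}_\kappa(s)\le\varrho(\kappa^\tau),\qquad \operatorname{Agr}_\kappa(D)\le J_{\varrho(\kappa^\tau)}(\delta,\delta).
$$

*Proof.* If $\kappa^\tau=1$, the bounds are $1$ and $\delta$, and are trivial. Otherwise fix $1<b<\kappa^\tau$ and a large $L\ge N+2$, and take the blocks of Lemma 7.

*Step 1: two measures and their symmetries.* Let $\nu$ have eigenvectors $e_i$, with eigenvalue $\kappa^{-2\lceil j/2\rceil}$ for $i\in E_j$. By Lemma 7, $\nu$ is the image of $\mu$ under an invertible bounded diagonal operator. Let $A$ multiply the coordinates in the odd blocks by $\kappa$ and fix all others. Then $\operatorname{cond}A=\kappa$, and $\nu'=A\nu$ has eigenvalue $\kappa^{-2\lfloor j/2\rfloor}$ on $E_j$. The eigenspaces are therefore indexed by

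$$
E_1\cup E_2,\ E_3\cup E_4,\ \dots\quad\text{for }\nu,\qquad\qquad
E_1,\ E_2\cup E_3,\ E_4\cup E_5,\ \dots\quad\text{for }\nu'.
$$

Let $\mathcal G$ and $\mathcal G'$ be the products of the orthogonal groups of these eigenspaces. They are compact groups, which act continuously on $V$ and preserve $\nu$ and $\nu'$ respectively. For $U\in\mathcal G$ and $U'\in\mathcal G'$, the operator $U'AU^{-1}$ maps $\nu$ to $\nu'$ and has condition number $\kappa$.

Given square integrable $f$ and $g$, let $\bar f$ and $\bar g$ be their Haar averages over $\mathcal G$ and $\mathcal G'$. For $\mathbf X\sim\nu^{\otimes(N+1)}$ we have $\mathrm E[f(\mathbf X)g(U'AU^{-1}\mathbf X)]=\mathrm E[f(U\mathbf X)g(U'A\mathbf X)]$. Averaging gives

$$
\inf_{U,U'}\mathrm E\big[f(\mathbf X)\,g(U'AU^{-1}\mathbf X)\big]\le\mathrm E[FF'],\qquad F=\bar f(\mathbf X),\quad F'=\bar g(A\mathbf X). \tag{4}
$$

Let $Z_i\in\mathbb R^{N+1}$ collect the standardized $i$-th coordinates of $X_0,\dots,X_N$. These vectors are independent standard Gaussians. They are also the standardized coordinates of $A\mathbf X$ under $\nu'$.

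*Step 2: correlations.* Let $f$ and $g$ be the standardized versions of $s_\nu$ and $s_{\nu'}$. Then $F$ and $F'$ are centred functions of $(Z_i)$ with norm at most $1$. Let $\Pi$ project onto those $\mathcal H_T$ for which $\max T$ lies in an odd block.

Let $\mathcal T_k$ be the family of sets with $\max T\in E_{2k-1}\cup E_{2k}$, and let $\sigma$ be a uniformly random permutation of $E_{2k-1}\cup E_{2k}$. It permutes $\mathcal T_k$, and $\|F_{\sigma T}\|=\|F_T\|$ by invariance under $\mathcal G$. For $T\in\mathcal T_k$, the event $\max\sigma T\in E_{2k-1}$ requires $\sigma(\max T)\in E_{2k-1}$, which has probability at most $1/(1+b)$. Hence

$$
\sum_{\max T\in E_{2k-1}}\|F_T\|^2=\sum_{T\in\mathcal T_k}\|F_T\|^2\,P(\max\sigma T\in E_{2k-1})\le\frac1{1+b}\sum_{T\in\mathcal T_k}\|F_T\|^2 .
$$

Summing over $k$ gives $\|\Pi F\|^2\le\|F\|^2/(1+b)$. The same argument on $E_{2k}\cup E_{2k+1}$ gives $\|(I-\Pi)F'\|^2\le\|F'\|^2/(1+b)$. By Lemma 3 and (4), $\operatorname{Cor}_\kappa(s)\le\varrho(b)$.

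*Step 3: decisions.* Now let $f=D_\nu$ and $g=D_{\nu'}$, and put $M_j=\sum_{i\in E_j}Z_iZ_i^T$. The $\mathcal G$-orbit of $\mathbf X$ is determined by the Gram matrices of its projections onto the eigenspaces of $\nu$. Their positive square roots provide a Borel choice of representative. Thus $F$ is a $[0,1]$-valued Borel function of $(M_1+M_2,\,M_3+M_4,\dots)$. Likewise $F'$ is such a function of $(M_1,\,M_2+M_3,\dots)$. Extend both functions by zero to all sequences of symmetric matrices.

Replace each $M_j$ by $d_jI+\sqrt{d_j}H_j$, where the $H_j$ are independent copies of $H$. By Lemma 6, the total relative entropy is $O(\sum_j1/d_j)=O(1/L)$. Pinsker's inequality shows that the total variation error $\varepsilon_L$ tends to $0$ as $L\to\infty$.

After the replacement, $F$ and $F'$ are functions of the standard Gaussian sequences $(Y_1,Y_3,\dots)$ and $(H_1,Y_2,Y_4,\dots)$ respectively, where

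$$
Y_j=\frac{\sqrt{d_j}\,H_j+\sqrt{d_{j+1}}\,H_{j+1}}{\sqrt{d_j+d_{j+1}}}.
$$

A linear combination of the first sequence has at most a fraction $1/(1+b)$ of its variance on the odd $H_j$. A linear combination of the second has at most that fraction on the even $H_j$. By Lemma 3, the hypothesis of Lemma 5 holds with $\rho=\varrho(b)$. The replacement changes each of $\mathrm EF$, $\mathrm EF'$ and $\mathrm E[FF']$ by at most $\varepsilon_L$, so (4) yields

$$
\operatorname{Agr}_\kappa(D)\le J_{\varrho(b)}(\delta,\delta)+3\varepsilon_L.
$$

Let $L\to\infty$ and then $b\uparrow\kappa^\tau$. ∎

## 4 Optimally Invariant Mahalanobis Distances

### 4.1 Quadratic Scores

Fix $\nu\in\mathcal O(\mu)$, an operator $A$ with $\operatorname{cond}A\le\kappa$, and $X\sim\nu$. In Sections 4.1 and 4.2, unprimed quantities refer to $\nu$ and primed quantities to $A\nu$.

Let $(u_i)$ be the standard basis of $\ell^2$, and define $\Psi:\ell^2\to V$ by $\Psi u_i=\sqrt{\lambda_i}\,e_i$. The operators $S=\Psi^*\Psi$ and $S'=\Psi^*A^*A\Psi$ satisfy

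$$
cS\le S'\le c\kappa^2S,\qquad c=\|A^{-1}\|_{op}^{-2}. \tag{5}
$$

The covariance of $A\nu$ is $A\Psi(A\Psi)^*$, and $A\Psi$ is injective. Hence the vectors $u_i'=(A\Psi)^*e_i'/\sqrt{\lambda_i'}$ form an orthonormal eigenbasis of $S'$ with eigenvalues $\lambda_i'$. The min–max principle gives

$$
c\lambda_i\le\lambda_i'\le c\kappa^2\lambda_i. \tag{6}
$$

The isonormal process $\zeta(u)=\sum_i\langle u,u_i\rangle\xi_i(X)$ satisfies $\zeta(u_i)=\xi_i(X)$ and $\zeta(u_i')=\xi_i'(AX)$. For a self-adjoint Hilbert–Schmidt operator with spectral decomposition $W=\sum_iw_i\,v_i\otimes v_i$, let

$$
Q(W)=\sum_iw_i\big(\zeta(v_i)^2-1\big).
$$

This is the usual parametrization of the second Wiener chaos. The map $Q$ is linear, and $\operatorname{Corr}(Q(W),Q(W'))=\langle\widehat W,\widehat W'\rangle$. For $W\ne0$ the law of $Q(W)$ has no atoms, so it can be thresholded at any exact level.

**Lemma 9.** *Given $\delta\in(0,1)$ and $\varepsilon>0$, there is a $\gamma>0$ with the following property. If $\|\widehat W\|_{op},\|\widehat W'\|_{op}\le\gamma$ and $\rho=\langle\widehat W,\widehat W'\rangle$, then $Q(W)$ and $Q(W')$ both exceed their upper $\delta$-quantiles with probability at least $J_\rho(\delta,\delta)-\varepsilon$.*

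*Proof.* Otherwise there is a sequence of counterexamples along which the operator norms tend to $0$ and $\rho$ converges. Any fixed linear combination of $\widehat W$ and $\widehat W'$ then has eigenvalues with $\sum_iw_i^2$ convergent and $\sum_i|w_i|^3\to0$. By Lyapunov's theorem and the Cramér–Wold device, $(Q(\widehat W),Q(\widehat W'))$ converges in law to a Gaussian pair with the limiting correlation. The quantiles and the joint exceedance probabilities converge as well, a contradiction. ∎

### 4.2 Fractional Regularization

**Definition 10.** For $0<\theta\le2$ and $1\le m\le n\le\infty$ with $m$ finite, the *fractional Mahalanobis score* is

$$
s_\nu^{\theta,m,n}(x)=\sum_{i\le n}\Big(\frac{\lambda_i}{\lambda_i+\lambda_m}\Big)^{\theta/2}\big(\xi_i(x)^2-1\big).
$$

For $n=\infty$ we require $\sum_i\lambda_i^\theta<\infty$. By (6) this is a property of the orbit, and it makes the series converge almost surely and in $L^2$.

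The weights in (1) would correspond to $\theta=4$. The restriction $\theta\le2$ makes the filter operator monotone, which is the property we use.

**Proposition 11.** *If $\sum_i\lambda_i^\theta<\infty$, then $\operatorname{Cor}_\kappa(s^{\theta,m,\infty})\ge\varrho(\kappa^\theta)$ for all $m$ and $\kappa$.*

*Proof.* The function $\phi(x)=(x/(1+x))^{\theta/2}$ is operator monotone on $[0,\infty)$. Indeed, $x/(1+x)$ is operator monotone, and so is $x^{\theta/2}$ by the Löwner–Heinz theorem. By (5) and (6), the number $t=c\lambda_m/\lambda_m'$ satisfies $t\le1\le t\kappa^2$ and

$$
t\,S/\lambda_m\le S'/\lambda_m'\le t\kappa^2\,S/\lambda_m.
$$

We have $\phi(yx)\ge y^{\theta/2}\phi(x)$ for $y\le1$, and the reverse inequality for $y\ge1$. Therefore $B=\phi(S/\lambda_m)$ and $B'=\phi(S'/\lambda_m')$ satisfy

$$
t^{\theta/2}B\le B'\le t^{\theta/2}\kappa^\theta B. \tag{7}
$$

The two scores are $Q(B)$ and $Q(B')$, and Lemma 4 applies. ∎

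For $\lambda_n\asymp n^{-a}$, letting $\theta\downarrow1/a$ already matches the correlation bound of Proposition 8. For irregular spectra, $\sum_i\lambda_i^\theta$ can diverge even though $\theta>\tau$, and we must truncate. Define

$$
\eta_{m,n}(\nu)=\Big(\frac{n\lambda_n^\theta}{m\lambda_m^\theta}\Big)^{1/2}.
$$

**Lemma 12.** *Let $0<\theta\le2$ and $m\le n<\infty$. Write $s_\nu^{\theta,m,n}(X)=Q(W)$ and $s_{A\nu}^{\theta,m,n}(AX)=Q(W')$. Then*

$$
\langle\widehat W,\widehat W'\rangle\ge\varrho(\kappa^\theta)-6\eta_{m,n}(\nu)-6\eta_{m,n}(A\nu),\qquad
\|\widehat W\|_{op}\le\frac2{\sqrt m},\qquad \operatorname{Tr}\widehat W\le\sqrt n.
$$

*Proof.* The operator $W$ has rank $n$. Its eigenvalues are at most $1$, and the first $m$ are at least $1/2$. Thus $\|W\|_{HS}\ge\sqrt m/2$, and the last two claims follow.

The proof of (7) did not use summability. Let $\Pi$ project onto the span of $u_1,\dots,u_n,u_1',\dots,u_n'$. Compression preserves (7), so by Lemma 4 the normalizations of $\Pi B\Pi$ and $\Pi B'\Pi$ have inner product at least $\varrho(\kappa^\theta)$. Since $\Pi W\Pi=W$,

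$$
\|\Pi B\Pi-W\|_{HS}\le\sqrt{2n}\,\|B-W\|_{op}\le\sqrt{2n}\,(\lambda_n/\lambda_m)^{\theta/2}\le3\eta_{m,n}(\nu)\|W\|_{HS}.
$$

Normalization at most doubles a relative error. Hence $\widehat W$ is within $6\eta_{m,n}(\nu)$ of the normalization of $\Pi B\Pi$. The corresponding bound holds for $W'$, and the first claim follows. ∎

### 4.3 The Exact Trade-off

No single pair $(m,n)$ works on the whole orbit. We therefore combine several pairs, and change the selection slowly as $\nu$ moves away from $\mu$.

**Proposition 13.** *Let $\tau<\theta\le2$, $\kappa\ge1$, $\delta\in(0,1)$ and $\varepsilon>0$. There is a score $s_\nu(x)=\sum_iw_i(\nu)\,\xi_i^\nu(x)^2$, with finitely many non-zero weights $w_i(\nu)\ge0$ for each $\nu$, such that $\operatorname{Cor}_\kappa(s)\ge\varrho(\kappa^\theta)-\varepsilon$. The detector $D$ obtained by thresholding it at level $\delta$ satisfies $\operatorname{Agr}_\kappa(D)\ge J_{\varrho(\kappa^\theta)}(\delta,\delta)-\varepsilon$.*

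*Proof.* Since $\theta>\tau$, we have $\inf_{m\le n}\eta_{m,n}(\mu)=0$. The infimum remains zero under any restriction $m\ge M$. Indeed, only finitely many pairs have $n<M$, and $\eta_{m,n}=\eta_{m,M}\,\eta_{M,n}$ when $m<M\le n$.

Fix a large integer $L$ and put $n_0=1$. Choose pairs $m_k\le n_k$ recursively so that

$$
m_k\ge4L^4n_{k-1},\qquad \eta_{m_k,n_k}(\mu)\le e^{-2k}/L.
$$

Let $h(\nu)=\inf\{\log\operatorname{cond}R:R\mu=\nu\}$, and let $\mathcal I(\nu)$ consist of the $L$ smallest integers greater than $h(\nu)$. By (6) and $\theta\le2$,

$$
\eta_{m_k,n_k}(\nu)\le e^{2h(\nu)}\eta_{m_k,n_k}(\mu)\le1/L\qquad(k\in\mathcal I(\nu)).
$$

Let $W_k$ be the operator of $s_\nu^{\theta,m_k,n_k}$, and set $W=\sum_{k\in\mathcal I(\nu)}\widehat W_k$. The score $s_\nu=Q(W)+\operatorname{Tr}W$ has the stated form. For $k<l$, Lemma 12 gives

$$
0\le\langle\widehat W_k,\widehat W_l\rangle\le2\sqrt{n_k/m_l}\le L^{-2}.
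$$

It also gives $\|\widehat W_k\|_{op}\le L^{-2}$. Hence $L\le\|W\|_{HS}^2\le L+1$ and $\|\widehat W\|_{op}\le1/L$.

If $\operatorname{cond}A\le\kappa$, then $|h(A\nu)-h(\nu)|\le\log\kappa$. The sets $\mathcal I(\nu)$ and $\mathcal I(A\nu)$ therefore share at least $L-1-\log\kappa$ indices. Apply Lemma 12 to each shared index, and discard the other terms of $\langle W,W'\rangle$, which are non-negative. For large $L$ this gives

$$
\langle\widehat W,\widehat W'\rangle\ge\frac{L-1-\log\kappa}{L+1}\Big(\varrho(\kappa^\theta)-\frac{12}L\Big).
$$

All bounds are uniform in $\nu$ and $A$. Taking $L$ large and applying Lemma 9 proves both claims. ∎

**Theorem 14.** *Let $\mu$ be a centred Gaussian measure of infinite rank with decay index $\tau$. For every $N\ge0$, $\kappa\ge1$ and $\delta\in(0,1)$,*

$$
\sup_s\operatorname{Cor}_\kappa(s)=\frac{2\kappa^{\tau/2}}{1+\kappa^\tau},\qquad\qquad
\sup_D\operatorname{Agr}_\kappa(D)=J_{\varrho(\kappa^\tau)}(\delta,\delta).
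$$

*Both suprema are approached by weighted Mahalanobis distances of finite rank. For $\kappa>1$, correlations arbitrarily close to $1$ are achievable if and only if $\tau=0$.*

*Proof.* Combine Propositions 8 and 13, and let $\theta\downarrow\tau$. ∎

**Corollary 15.** *The rule $s^{1,m,\infty}$ is defined for every $\mu$, and satisfies $\operatorname{Cor}_\kappa\ge2\sqrt\kappa/(1+\kappa)$ for all $\kappa$. No rule has a larger guarantee, for any $\kappa$, over all $\mu$.*

*Proof.* Covariance operators are of trace class, so Proposition 11 applies with $\theta=1$. For the converse, apply Theorem 14 to a measure with $\tau=1$. ∎

**Example (Brownian motion).** Since $J_\rho(\frac12,\frac12)=\frac12-\frac1{2\pi}\arccos\rho$, the optimal worst-case probability of a changed verdict at exact level $1/2$ is $\pi^{-1}\arccos\varrho(\kappa^\tau)$. Wiener measure on $L^2[0,1]$ has $\lambda_n=\pi^{-2}(n-\frac12)^{-2}$ and $\tau=1/2$. For $\kappa=9$ we get $\varrho(3)=\sqrt3/2$, and the probability is $1/6$.

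## 5 Applications to Regularized and Kernelized Distances

### 5.1 Tikhonov Regularization at a Fixed Measure

The measures used in Section 3 may lie far from $\mu$ in its orbit. For polynomial spectra, an obstruction of the same order is present at $\mu$ itself, and finitely many explicit operators exhibit it.

**Theorem 16.** *Suppose that $\Lambda:=\sup_nn^a\lambda_n/\inf_nn^a\lambda_n<\infty$ for some $a>1$, and let $q\ge2$ be an integer. There are operators $A_0,\dots,A_{q-1}$ with $A_r\mu=\mu$ and $\operatorname{cond}A_r\le\Lambda q^a$ such that the following hold for $\mathbf X\sim\mu^{\otimes(N+1)}$.*

(i) *Every $f$ with finite non-zero variance satisfies $\min_r\operatorname{Corr}(f(\mathbf X),f(A_r\mathbf X))\le\varrho(q-1)$.*

(ii) *For an absolute constant $C$ and every $\alpha>0$,*

$$
\operatorname{Corr}\big(\|X_0\|^2_{\mu,\alpha},\,\|A_0X_0\|^2_{\mu,\alpha}\big)\le C\Lambda^2/q.
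$$

*Proof.* The injection $n\mapsto qn-r$ sends each positive integer to a larger one, except that it fixes $1$ when $r=q-1$. Apart from this fixed point, it partitions $\mathbb N$ into infinite increasing chains. In each chain, exchange the first element with the second, the third with the fourth, and so on. The resulting involution $\pi_r$ satisfies $\pi_r(n)/n\in[1/q,q]$, and

$$
\pi_r(n)\le n\quad\Longrightarrow\quad n\equiv-r\pmod q. \tag{8}
$$

Define $A_re_n=(\lambda_{\pi_r(n)}/\lambda_n)^{1/2}e_{\pi_r(n)}$. This operator permutes the $\xi_n$, so it preserves $\mu$. Since $A_r^2=I$, we have $\operatorname{cond}A_r=\|A_r\|_{op}^2\le\Lambda q^a$.

(i) Standardize $F=f(\mathbf X)$, and take its Hoeffding decomposition in the standardized coordinates. Let $\Pi_r$ project onto the components with $\max T\equiv-r\pmod q$. These $q$ projections sum to the identity, so $\|\Pi_rF\|^2\le1/q$ for some $r$. Put $F'=f(A_r\mathbf X)$, so that $\|F'_T\|=\|F_{\pi_rT}\|$.

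By (8), the largest element of $T\cup\pi_rT$ is congruent to $-r$. Thus $\max T\not\equiv-r$ implies $\max\pi_rT\equiv-r$. It follows that $\|(I-\Pi_r)F'\|^2\le\|\Pi_rF\|^2\le1/q$. Apply Lemma 3 with $b=q-1$.

(ii) The weights $w_n=(\lambda_n/(\lambda_n+\alpha))^2$ are non-increasing. The correlation equals

$$
\frac{\sum_nw_nw_{\pi_0(n)}}{\sum_nw_n^2}\le\frac{2w_1\sum_nw_{qn}}{\sum_nw_n^2}\le\frac2q\cdot\frac{w_1\sum_nw_n}{\sum_nw_n^2}.
$$

Let $m=\max(1,\#\{n:\lambda_n\ge\alpha\})$. Then $w_m\ge w_1/4$, so $\sum_nw_n^2\ge mw_1^2/16$. Since $\lambda_{m+1}<\alpha$, for $n>m$ we have

$$
w_n\le4w_{m+1}\Big(\frac{\lambda_n}{\lambda_{m+1}}\Big)^2\le4\Lambda^2w_1\Big(\frac{m+1}n\Big)^2.
$$

Hence $\sum_nw_n\le13\Lambda^2mw_1$, and the claim follows. ∎

**Example (Brownian bridge).** Here $\lambda_n=(\pi n)^{-2}$, so $a=2$ and $\Lambda=1$. Restrict the infimum in Definition 1 to $\nu=\mu$. For $\kappa\ge4$, Theorems 14 and 16 place the optimal correlation between $\varrho(\sqrt\kappa)$ and $\varrho(\lfloor\sqrt\kappa\rfloor-1)$. It is therefore asymptotic to $2\kappa^{-1/4}$. The squared Tikhonov-regularized distance achieves only $O(\kappa^{-1/2})$. No rule for choosing $\alpha$ from the law can repair this, because $A_0$ leaves the law unchanged.

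### 5.2 Kernelized Detectors

Call $D$ a *Gram detector* if each $D_\nu$ is a Borel function of the matrix $(\langle x_k,x_l\rangle)_{0\le k,l\le N}$. This covers the empirical Mahalanobis distance and the conformance score of Zozoulenko et al. (2024), computed with the linear, polynomial or RBF kernel on $V$. Their parameters and thresholds may depend on the Gram matrix and on $\nu$.

Let $\operatorname{Agr}_\kappa^{(r)}$ denote the infimum of Definition 1, restricted to those $\nu$ whose covariance has stable rank $\|\mathcal K_\nu\|_{HS}^2/\|\mathcal K_\nu\|_{op}^2\ge r$.

**Theorem 17.** *Let $N\ge1$. For every $\mu$ and every $r\ge1$, each Gram detector of level $\delta$ satisfies*

$$
\operatorname{Agr}_\kappa^{(r)}(D)\le J_{\varrho(\kappa^2)}(\delta,\delta).
$$

*As $r\to\infty$, the bound is attained by thresholding $\|X_0-\widehat{\mathfrak m}\|$, where $\widehat{\mathfrak m}$ is the mean of the corpus.*

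*Proof.* For the upper bound we may assume $\kappa>1$. Let $d_1=n$ and $d_2=\lceil\kappa^2n\rceil$. Let $\nu\in\mathcal O(\mu)$ have eigenvalue $1$ for $i\le d_1+d_2$, and eigenvalue $\lambda_i/\lambda_1$ for larger $i$. Its stable rank is at least $n$. Let $A$ multiply the first $n$ coordinates by $\kappa$. The Gram matrices of $\mathbf X$ and $A\mathbf X$ are

$$
M_1+M_2+R\qquad\text{and}\qquad\kappa^2M_1+M_2+R.
$$

Here the three terms are independent, $M_j$ is Wishart with $d_j$ degrees of freedom, and $\mathrm E\|R\|_{HS}\le(N+1)\operatorname{Tr}\mathcal K/\lambda_1$.

By Lemma 6, replacing $M_j$ by $d_jI+\sqrt{d_j}H_j$ costs $o(1)$ in total variation as $n\to\infty$. Deleting $R$ from both matrices then amounts to shifting $H_2$ by $R/\sqrt{d_2}$, which also costs $o(1)$. After standardization, the remaining Gaussian pair has cross-covariance $\rho_nI$, where

$$
\rho_n=\frac{\kappa^2d_1+d_2}{\sqrt{(d_1+d_2)(\kappa^4d_1+d_2)}}\longrightarrow\varrho(\kappa^2).
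$$

The upper bound follows from (2).

For the converse, $X_0-\widehat{\mathfrak m}$ has the law of $\sqrt{1+1/N}\,X$ with $X\sim\nu$. Up to centring and a common factor, the two squared distances are $Q(S)$ and $Q(S')$. By (5) and Lemma 4, their correlation is at least $\varrho(\kappa^2)$. By (6), both $\|\widehat S\|_{op}$ and $\|\widehat S'\|_{op}$ are at most $\kappa^2/\sqrt r$. Lemma 9 completes the proof. ∎

### 5.3 Discussion

For Brownian motion with $\kappa=9$ and exact level $1/2$, every Gram detector changes more than $42\%$ of its verdicts in the worst case. The optimum for detectors that may use the population covariance is $1/6$. The unfavourable coordinate system in Theorem 17 depends on $N$, so this is compatible with consistency at a fixed measure as $N\to\infty$.

Our criterion measures the stability of verdicts on data drawn from the reference law, and does not rank scores by their power against a given alternative. We have also used the Hilbert space structure throughout. The corresponding constants for Banach spaces, such as $C[0,1]$ with Wiener measure, are not determined here.
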